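# The Complexity of Synthesizing Private Boolean Programs: The Role of Convexity and Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun, Gaboardi and Glinskih showed that Boolean programs with loops and coin tosses can be verified in polynomial space under five definitions of differential privacy, three of them in gap form. We ask for which privacy definitions short programs of this kind can be *nearly optimal*. In our setting, a task is a program computing a utility in $[0,1]$, neighboring inputs differ in one bit, and a mechanism is judged by its worst-case expected utility.

Consider any privacy definition that is convex, is closed under post-processing, and has a polynomial-space gap test. We construct a Boolean program that satisfies the definition exactly and comes within $1/k$ of the best private mechanism of any size. The construction takes time polynomial in $k$ and in the descriptions of the task and the privacy parameters. It covers $(\varepsilon,\delta)$-privacy with exponentially small $\delta$, as well as Rényi, concentrated, truncated concentrated and Gaussian privacy. For all such definitions, approximating the optimal utility is in PSPACE.

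Both axioms matter. Bounded range is not convex, and we prove that for it the approximation problem is NEXP-complete, even with constant error and constant output length. Perfect joint privacy is not closed under post-processing, and for it EXP-completeness follows from a theorem on no-signaling proofs.

## 1 Introduction

Differential privacy [DMNS06] has grown into a family of definitions. Each one limits how far apart the output distributions on neighboring inputs may be. Bun, Gaboardi and Glinskih [BGG22] studied these definitions for BPWhile, a language with Boolean variables, loops and fair coins. They proved that verifying pure and approximate privacy is PSPACE-complete, and that the same holds for gap versions of Rényi, concentrated and truncated concentrated privacy. They propose BPWhile as a target language for implementations.

That proposal raises a prior question: does a good program exist? A mechanism from $n$ bits to $m$ bits is a table with $2^{n+m}$ entries, and the best private table solves an optimization problem of exponential size. A short BPWhile program has only polynomial memory. We therefore study the following problem.

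> **Private Synthesis**: Given a utility function, privacy parameters and an integer $k$, find a private BPWhile program whose worst-case expected utility is within $1/k$ of that of the best private mechanism.

### Our contributions

We solve this problem for a whole class of definitions at once. Kifer and Lin [KL10] proposed two axioms for privacy: it should survive post-processing, and it should survive a random choice between private mechanisms. We show that these axioms, together with a polynomial-space gap test, yield nearly optimal programs of polynomial size. The privacy parameters are written in binary and are met exactly. The programs may run for exponential time.

The main obstacle is that privacy constraints have unknowns on both sides and may involve exponentially small budgets. We rewrite the optimization as a depth-four formula of minima and positive sums over a product of simplices. We then show that such formulas can be approximately maximized in polynomial space at any constant depth.

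Easy verification alone is not enough. The *bounded range* property of the exponential mechanism [DR19] lies between $\varepsilon/2$-privacy and $\varepsilon$-privacy, and it is equally easy to verify. Yet approximating its optimal utility is NEXP-complete.

In summary:

1. We give a polynomial-space approximation algorithm for exponentially large min-sum formulas of constant depth (Section 4).
2. We solve Private Synthesis in polynomial time, with $k$ in unary, for every definition that satisfies both axioms and has a polynomial-space gap test (Theorem 5.1).
3. We prove NEXP-completeness for bounded range, for every fixed rational $e^\varepsilon>1$ (Theorem 6.1).
4. We conclude that convexity cannot be dropped unless PSPACE = NEXP. Using [KRR14], post-processing cannot be dropped unless PSPACE = EXP (Corollary 6.4).

## 2 Related work

**Verification and synthesis.** Gaboardi, Nissim and Purser [GNP20] studied the complexity of verifying loop-free programs, and [BGG22] added loops. The latter paper ends by asking about general properties of output distributions. We take a similarly general view of synthesis. Tools such as [SA19, WDX+21] search for private programs within restricted families, whereas we compete with all mechanisms.

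**Optimal mechanisms.** The optimal purely private mechanism is described by a linear program [GRS12, HT10], which has exponential size in our setting. Blackwell's comparison of experiments [Bla53] has been used to analyze privacy in [KOV15, DRS22]. We use it to describe an arbitrary definition by finitely many inequalities. Our last step perturbs the input by randomized response [War65].

**Related results in complexity.** Packing and covering programs have fast parallel approximation algorithms [LN93, You01]. Ito [Ito10] applied one at exponential scale to place two-prover no-signaling proofs in PSPACE, and we follow the same route from parallel time to space. With polynomially many provers, these proofs capture EXP [KRR14].

The two update rules in Section 4 are the proportional response rules for markets with linear and Leontief utilities [WZ07, BDX11, CCT18]. What we add is an invariant that lets them be nested.

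## 3 Preliminaries

### 3.1 Boolean Programs and Polynomial Space

A BPWhile program has Boolean variables, assignments, conditionals, while loops and a fair coin. We say that an exponentially long object is *computed in polynomial space* if each of its bits is. We use three facts.

- **(F1)** Fix a polynomial-space machine, a prefix of its input, and polynomial lengths for the remaining input and the output. An equivalent BPWhile program can be written in polynomial time: it stores the configuration and loops over the transition function.
- **(F2)** The output probabilities of a BPWhile program are fractions that can be computed in polynomial space [BGG22].
- **(F3)** Consider a circuit of exponential size and polynomial depth over the rationals, with gates $+,-,\times,/,\min,\lfloor\cdot\rfloor$ of fan-in at most two. If its wiring and inputs are computable in polynomial space, so are its outputs. Indeed, all numerators and denominators have exponential length, so each gate has a uniform Boolean circuit of polynomial depth, and Borodin's simulation of depth by space applies [Bor77].

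### 3.2 Privacy Definitions

A *pair* $A=(P,Q)$ consists of two distributions on a common finite set.

**Definition 3.1.** A *privacy relation* $\mathcal D$ is a symmetric set of pairs that contains every pair $(P,P)$. It is *admissible* if it satisfies the following two axioms.

- *Post-processing:* if $(P,Q)\in\mathcal D$ and $T$ is a randomized map between finite sets, then $(TP,TQ)\in\mathcal D$.
- *Convexity:* the pairs in $\mathcal D$ on any fixed set form a convex set.

Given relations $\mathcal D_1,\dots,\mathcal D_n$, a mechanism $p=(p_x)_{x\in\{0,1\}^n}$ is *private* if $(p_x,p_{x'})\in\mathcal D_i$ whenever $x$ and $x'$ differ exactly in bit $i$. Usually all the $\mathcal D_i$ coincide.

A *privacy definition* is a family of relations $\mathcal D^\pi$ indexed by parameter strings $\pi$. It is admissible if all its members are.

As in [BGG22], we do not require exact membership tests. For $0<\theta<1/2$, let

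$$S_\theta(P,Q)=\big((1-\theta)P+\theta Q,\ (1-\theta)Q+\theta P\big).$$

This is the pair obtained by flipping the secret bit with probability $\theta$.

**Definition 3.2.** A *gap test* is a deterministic polynomial-space algorithm. It receives $\pi$, a dyadic $\theta$, and a pair $A$ written as an explicit table of dyadic numbers. It accepts if $A\in\mathcal D^\pi$, and rejects if $S_\theta A\notin\mathcal D^\pi$. Otherwise it may give either answer.

### 3.3 Tasks

Let $Y=\{0,1\}^m$. A *task* is a deterministic, terminating BPWhile program $U$ that computes a rational utility $u(x,y)\in[0,1]$ for $x\in\{0,1\}^n$ and $y\in Y$. Put

$$\operatorname{val}(p)=\min_x\sum_y p_x(y)u(x,y),\qquad \mathrm{OPT}=\sup_{p\text{ private}}\operatorname{val}(p).$$

The supremum ranges over all private tables of real probabilities.

**Definition 3.3.** Fix a privacy definition. An instance of **Gap-Opt** consists of a task $U$, parameters $\pi_1,\dots,\pi_n$ specifying $\mathcal D_i=\mathcal D^{\pi_i}$, a rational $v$, and an integer $k$ in unary. The problem is to distinguish $\mathrm{OPT}\ge v$ from $\mathrm{OPT}\le v-1/k$.

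### 3.4 Comparing Pairs

For $\lambda\ge1$ and $A=(P,Q)$, define

$$h^+_\lambda(A)=\sum_y(P(y)-\lambda Q(y))_+,\qquad h^-_\lambda(A)=\sum_y(Q(y)-\lambda P(y))_+.$$

Both are nonincreasing and 1-Lipschitz in $\lambda$. At $\lambda=1$, both equal the total variation distance $\mathrm{TV}(A)$.

**Theorem 3.4** ([Bla53]). A pair $A'$ is a post-processing of $A$ if and only if $h^s_\lambda(A')\le h^s_\lambda(A)$ for all $\lambda\ge1$ and $s\in\{+,-\}$.

The *disjoint mixture* $\bigoplus_j w_jA_j$ places the pairs $A_j$ on disjoint sets and mixes them with probabilities $w_j$. It satisfies $h^s_\lambda(\bigoplus_j w_jA_j)=\sum_jw_jh^s_\lambda(A_j)$. Admissible relations are closed under disjoint mixtures.

## 4 Maximizing Min-Sum Formulas in Polynomial Space

Let $\mathcal Z$ be a product of probability simplices, which we call *blocks*. A *min-sum formula* is a layered tree. Its leaves form layer 0 and are labeled by coordinates of $\mathcal Z$. In each higher layer, either every gate is the minimum of its children, or every gate is a sum $G=\sum_Fc_FF$ of its children with positive rational coefficients. Every gate computes a nonnegative concave function on $\mathcal Z$.

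The next lemma finds a point that is approximately proportionally fair to the gates of one layer. The bound does not depend on the coefficients.

**Lemma 4.1.** Suppose all fan-ins are at most $N$, and let $T\ge1$ be an integer. Given positive weights $\nu_G$ on the gates of layer $\ell$, the procedure $\mathrm{Fair}_\ell$ below returns a point $z\in\mathcal Z$ at which all leaves are positive and

$$\sum_G\nu_G\frac{G(z^*)}{G(z)}\le N^{\ell/T}\sum_G\nu_G\qquad\text{for all }z^*\in\mathcal Z.\tag{1}$$

*Proof.* For $\ell=0$, give each coordinate the total weight of the leaves it labels, and normalize within each block. A block that labels no leaf gets the uniform distribution. A block of total weight $W$ contributes at most $W\sum_jz^*_j=W$ to the left side of (1), as required.

For $\ell>0$, each gate $G$ maintains a distribution $q_t$ on its children, starting from the uniform distribution $q_1$. In round $t=1,\dots,T$, call $\mathrm{Fair}_{\ell-1}$ with weight $\nu_Gq_t(F)$ on each child $F$ of each gate $G$. Let $z^t$ be the result. Then update:

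- at a sum gate, $q_{t+1}(F)=c_FF(z^t)/G(z^t)$;
- at a minimum gate, $q_{t+1}(F)=q_t(F)/(F(z^t)Z_t)$, where $Z_t=\sum_Fq_t(F)/F(z^t)$.

All these quantities are positive. Return $z=\frac1T\sum_tz^t$.

We claim that every gate $G$ in the layer satisfies

$$\frac1T\sum_t\sum_Fq_t(F)\frac{F(z^*)}{F(z^t)}\ \ge\ N^{-1/T}\,\frac{G(z^*)}{G(z)}.\tag{2}$$

Multiplying (2) by $\nu_G$, summing over $G$, and applying the induction hypothesis to each round gives (1).

To prove (2), note that AM–GM and concavity give $\prod_tH(z^t)^{1/T}\le H(z)$ for every gate $H$.

If $G$ is a sum, then for each child $F$,

$$\frac1T\sum_t\frac{q_t(F)}{F(z^t)}=\frac1T\sum_t\frac{c_F\,q_t(F)}{q_{t+1}(F)\,G(z^t)}\ge\frac{c_F}{G(z)}\left(\frac{q_1(F)}{q_{T+1}(F)}\right)^{1/T}\ge\frac{c_FN^{-1/T}}{G(z)}.$$

Multiplying by $F(z^*)$ and summing over $F$ gives (2).

If $G$ is a minimum, the left side of (2) is at least $G(z^*)\cdot\frac1T\sum_tZ_t$. Choose a child with $F(z)=G(z)$. Since $1\ge q_{T+1}(F)=q_1(F)/\prod_t(F(z^t)Z_t)$, we get

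$$\frac1T\sum_tZ_t\ge\prod_tZ_t^{1/T}\ge\frac{N^{-1/T}}{F(z)}.$$

This again gives (2). ∎

**Corollary 4.2.** Let $\Phi$ be a min-sum formula of constant depth and exponential size, whose structure and coefficients are computable in polynomial space. Let $\eta>0$ be inverse polynomial. Then a point $z$ with $\Phi(z)\ge(1-\eta)\max_{\mathcal Z}\Phi$ can be computed in polynomial space, together with all gate values at $z$.

*Proof.* Let $D$ be the depth. Apply Lemma 4.1 to the root with $T=\lceil D\log_2N/\eta\rceil$, so that $N^{-D/T}\ge1-\eta$. The recursion has $O(T^D)$ rounds in all. Each round is an arithmetic circuit of polynomial depth, because exponentially long sums and minima can be evaluated by balanced trees. Now apply (F3). ∎

## 5 Synthesis for Admissible Definitions

**Theorem 5.1.** Fix an admissible privacy definition that has a gap test. There is a polynomial-time algorithm that, given a task $U$, parameters $\pi_1,\dots,\pi_n$ and $k$ in unary, outputs a private BPWhile program of value greater than $\mathrm{OPT}-1/k$. The program always terminates and tosses polynomially many coins.

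Throughout the proof, $\theta$ is the largest power of two that is at most $1/(4kn)$, and

$$\xi=\theta^2/4,\qquad\gamma=\xi/16,\qquad\tau=\gamma^22^{-m},\qquad\zeta=\gamma\tau/4,\qquad2^{-b}=\theta\zeta/2.$$

Let $\Lambda=\{1+\gamma,1+2\gamma,\dots,1/\theta\}$ and $I=\Lambda\times\{+,-\}$. For a pair $A$, write $h(A)=(h^s_\lambda(A))_{(\lambda,s)\in I}$. Both $|I|$ and $b$ are polynomial in the input length. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

### 5.1 Describing a Relation by Linear Inequalities

Consider the pairs on $|I|+2$ outcomes whose probabilities are multiples of $2^{-b}$. Let $\mathcal A_i$ be the set of those that the gap test accepts with parameters $\pi_i$ and $\theta$. This set is nonempty and can be enumerated in polynomial space.

**Lemma 5.2.** For every $A\in\mathcal D_i$ there is $A^\circ\in\mathcal A_i$ with $h(A)\le h(A^\circ)+\zeta$.

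*Proof.* Write $A=(P,Q)$. Let $\beta(q)$ be the maximum of $\mathbb E_P\varphi$ over $[0,1]$-valued functions $\varphi$ with $\mathbb E_Q\varphi\le q$. The function $\beta$ is concave and nondecreasing on $[0,1]$, and

$$h^+_\lambda(A)=\max_q\big(\beta(q)-\lambda q\big),\qquad h^-_\lambda(A)=\max_q\big(1-q-\lambda(1-\beta(q))\big).\tag{3}$$

For each index in $I$, take a maximizer $q$ and round it up to a multiple $q'$ of $2^{-b}$. Mark the point $(q',\beta(q'))$, with its second coordinate rounded down to such a multiple. Mark $(0,0)$ and $(1,1)$ as well.

Let $\beta^\circ$ be the least concave function above the marked points. Then $\beta^\circ\le\beta$. Also $\beta^\circ$ is nondecreasing, since it attains its maximum at 1.

Define $A^\circ=(P^\circ,Q^\circ)$ with one outcome for each linear piece of $\beta^\circ$. Its $P^\circ$-probability is the rise of the piece, and its $Q^\circ$-probability is the width. Add one outcome with probabilities $(\beta^\circ(0),0)$, and pad with null outcomes to reach $|I|+2$. By the Neyman–Pearson lemma, the function associated with $A^\circ$ is $\beta^\circ$.

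By (3) and Theorem 3.4, $A^\circ$ is a post-processing of $A$. Hence it lies in $\mathcal D_i$, and the test accepts it. By (3) again, rounding costs at most $(1+\lambda)2^{-b}\le\zeta$ in each coordinate. ∎

Let $M=|I|/\zeta$ and $\mathcal C=\{1,\dots,M\}^I$. For $c\in\mathcal C$, define the positive number

$$\sigma_i(c)=\max_{A\in\mathcal A_i}c\cdot h(A)+\zeta\|c\|_1.$$

**Lemma 5.3.**

(a) If $A\in\mathcal D_i$, then $c\cdot h(A)\le\sigma_i(c)$ for all $c\in\mathcal C$.

(b) Suppose $d\in\mathbb R_{\ge0}^I$ satisfies $c\cdot d\le\sigma_i(c)$ for all $c\in\mathcal C$. Then $d\le h(\bar A)+\gamma\tau$ for some disjoint mixture $\bar A$ of members of $\mathcal A_i$.

*Proof.* Part (a) follows from Lemma 5.2.

For (b), let $w$ be a probability vector on $I$, and put $c_j=\max(1,\lceil Mw_j\rceil)$. Then $Mw\le c\le Mw+1$ and $\|c\|_1\le2M$. Therefore

$$w\cdot d\le\frac{\sigma_i(c)}M\le\max_{A\in\mathcal A_i}w\cdot h(A)+3\zeta.$$

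By the minimax theorem, some convex combination of the vectors $h(A)$ is at least $d-3\zeta$. Finally, $3\zeta\le\gamma\tau$. ∎

### 5.2 From Approximate to Exact Privacy

The optimization will produce pairs that are only nearly private. Randomized response removes the error, provided that the relation contains some pair that is not too close to equality.

**Lemma 5.4.** Let $\mathcal E$ be admissible, and let $\bar A,B\in\mathcal E$ with $\mathrm{TV}(B)\ge\theta$. Suppose that a pair $A$ satisfies

$$h^s_{(1+\xi)\lambda}(A)\le(1+\xi)\,h^s_\lambda(\bar A)\qquad\text{for all }\lambda\in[1,1/\theta],\ s\in\{+,-\}.\tag{4}$$

Then $S_\theta A\in\mathcal E$.

*Proof.* We show that $S_\theta A$ is a post-processing of $(1-\theta)\bar A\oplus\theta B$, using Theorem 3.4. The two signs are symmetric, so take $s=+$. Write $A=(P,Q)$ and $S_\theta A=(P',Q')$.

For $\lambda>1/\theta$ we have $h^+_\lambda(S_\theta A)=0$, since $P'\le Q'/\theta$. For $\lambda\le1/\theta$,

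$$\begin{aligned}P'-\lambda Q'&=(1-2\theta)(P-\lambda Q)-\theta(\lambda-1)(P+Q)\\&\le(1-2\theta)\big(P-(1+\xi)\lambda Q\big)+\big(\xi\lambda-\theta(\lambda-1)\big)Q.\end{aligned}$$

By (4) and $(1-2\theta)(1+\xi)\le1-\theta$, this gives

$$h^+_\lambda(S_\theta A)\le(1-\theta)h^+_\lambda(\bar A)+\big(\xi\lambda-\theta(\lambda-1)\big)_+.$$

If the last term is positive, then $\lambda<2$, and so $\xi\lambda\le\theta^2$. The term is then at most $\theta(\theta-(\lambda-1))$. By the Lipschitz property, this is at most $\theta h^+_\lambda(B)$. ∎

### 5.3 The Algorithm

*Proof of Theorem 5.1.*

**Step 1: the variables.** An *edge in direction $i$* is a pair $e=(x,x')$ of inputs that differ only in bit $i$, with $x_i=0$. The space $\mathcal Z$ has the following blocks:

- a distribution $w_x$ on $Y$ for each input $x$;
- a distribution $z_{e,c}$ on $I\times Y$ for each edge $e$ and each $c\in\mathcal C$;
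- a one-element block, which supplies the constant 1.

The block $z_{e,c}$ divides the budget $\sigma_i(c)$ among thresholds and outputs.

For each edge $e=(x,x')$ in direction $i$, each $c\in\mathcal C$ and each $j=(\lambda,s)\in I$, create an *arc* $a$. It runs from $x$ to $x'$ if $s=+$, and from $x'$ to $x$ otherwise. Its multiplier is $\lambda_a=\lambda$, and its offset is $o_a(y)=\sigma_i(c)z_{e,c}(j,y)/c_j$.

For a fixed point of $\mathcal Z$, consider the inequalities

$$f_x(y)\le w_x(y)+\tau,\qquad f_{\mathrm{tail}(a)}(y)\le\lambda_af_{\mathrm{head}(a)}(y)+o_a(y).\tag{5}$$

**Step 2: the formula.** Put $f^0_x(y)=w_x(y)+\tau$ and

$$f^{r+1}_x(y)=\min\Big\{w_x(y)+\tau,\ \min_{\mathrm{tail}(a)=x}\big(\lambda_af^r_{\mathrm{head}(a)}(y)+o_a(y)\big)\Big\}.$$

Unrolling this recurrence writes $f^r_x(y)$ as a minimum of linear forms with positive coefficients, one for each walk of length at most $r$ from $x$.

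The form of a walk of length $r$ has value at least $(1+\gamma)^r\tau$, while that of the empty walk has value at most 2. So for $R=\lceil\log_2(2/\tau)/\gamma\rceil$ we have $f^{R+1}=f^R$. Call this table $f$. It satisfies (5) and $f\ge\tau$. By induction on $r$, it dominates every solution of (5).

Define

$$\Phi=\min_x\sum_y\big(1+\gamma u(x,y)\big)f_x(y).$$

This is a min-sum formula of depth four. Walks of length at most $R$ have descriptions of polynomial length, so $\Phi$ has exponential size. Its coefficients are computable in polynomial space.

Let $p$ be a private mechanism. Set $w=p$ and, for the arc $a$ given by $(e,c,j)$,

$$z_{e,c}(j,y)=\frac{c_j}{\sigma_i(c)}\big(p_{\mathrm{tail}(a)}(y)-\lambda_ap_{\mathrm{head}(a)}(y)\big)_+.$$

By Lemma 5.3(a), each block $z_{e,c}$ has mass at most 1. Increase it to a distribution. Then $p$ satisfies (5), so $f\ge p$. It follows that $\max\Phi\ge1+\gamma\,\mathrm{OPT}$.

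**Step 3: a nearly optimal table.** Apply Corollary 4.2 with $\eta=\gamma^2$. From now on, $f$ is the table at the resulting point, where $\Phi\ge(1-\gamma^2)(1+\gamma\,\mathrm{OPT})$.

Let $s_x=\sum_yf_x(y)$. By (5), $s_x\le1+\gamma^2$. The bound on $\Phi$ then gives

$$s_x\ge1-\gamma,\qquad\sum_yf_x(y)u(x,y)\ge\mathrm{OPT}-3\gamma.$$

Obtain a distribution $g_x$ by rounding the cumulative sums of $f_x/s_x$ down to multiples of $\gamma\tau$. Each entry moves by at most $\gamma\tau\le\gamma f_x(y)$. With $\kappa=1+3\gamma$, we get

$$f/\kappa\le g\le\kappa f,\qquad\operatorname{val}(g)\ge\mathrm{OPT}-6\gamma.$$

The table $g$ is computable in polynomial space.

**Step 4: near privacy.** Fix an edge $(x,x')$ in direction $i$. Put $d_{\lambda,+}=\sum_y(f_x(y)-\lambda f_{x'}(y))_+$, and define $d_{\lambda,-}$ symmetrically. Summing the arc inequalities in (5) gives $c\cdot d\le\sigma_i(c)$ for all $c\in\mathcal C$. Let $\bar A$ be the mixture supplied by Lemma 5.3(b).

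Given $\lambda\in[1,1/\theta]$, choose $\lambda'\in\Lambda$ with $\lambda\le\lambda'\le\lambda+\gamma$. Since $f\ge\tau$,

$$\sum_y\big(f_x(y)-(\lambda'+\gamma)f_{x'}(y)\big)_+\le(d_{\lambda',+}-\gamma\tau)_+\le h^+_{\lambda'}(\bar A)\le h^+_\lambda(\bar A).$$

Moreover $\kappa^2(1+2\gamma)\le1+\xi$, and so

$$g_x-(1+\xi)\lambda g_{x'}\le\kappa\big(f_x-(\lambda'+\gamma)f_{x'}\big).$$

The other sign is identical. Thus $A=(g_x,g_{x'})$ satisfies (4).

**Step 5: exact privacy.** Let $\mathcal E_i=\{A:S_\theta A\in\mathcal D_i\}$. This relation is admissible, because $S_\theta$ commutes with post-processing and with mixtures. It contains $\mathcal A_i$ by Definition 3.2, and therefore contains $\bar A$.

Call bit $i$ *live* if some $B\in\mathcal A_i$ has $\mathrm{TV}(B)\ge\theta$, and *dead* otherwise. For an edge $(x,x')$ in direction $i$:

- If $i$ is live, Lemma 5.4 gives $S_\theta S_\theta(g_x,g_{x'})\in\mathcal D_i$.
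- If $i$ is dead, then $\mathrm{TV}(\bar A)<\theta$. So (4) at $\lambda=1$ gives $\mathrm{TV}(g_x,g_{x'})\le\xi+(1+\xi)\theta\le2\theta$.

The final mechanism does the following.

1. Set every dead input bit to 0.
2. Flip each live bit independently with probability $\theta$, and then do so again.
3. Sample from $g$ at the resulting string.

Changing a dead bit has no effect on the output. For a live bit $i$, condition on the noise applied to the other bits. The two output distributions then form a pair $S_\theta S_\theta(g_x,g_{x'})$ for some edge in direction $i$. By convexity, the mechanism is private.

On input $x$, the output is within total variation distance $2n\theta$ of $g_x$, since each bit contributes at most $2\theta$. The value is therefore at least $\mathrm{OPT}-6\gamma-2n\theta>\mathrm{OPT}-1/k$.

Finally, $\theta$ and $\gamma\tau$ are powers of two with polynomially bounded exponents. So the output is a polynomial-space function of the instance, the input and polynomially many fair coins. Fact (F1) turns it into the required program, which carries out Steps 1–3 at run time. ∎

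**Corollary 5.5.** For every admissible definition with a gap test, Gap-Opt is PSPACE-complete.

*Proof.* Compute the value of the synthesized program by enumerating its inputs and coins. Accept if it exceeds $v-1/k$. Hardness is immediate, since $U$ may ignore its arguments and evaluate a quantified Boolean formula. ∎

### 5.4 The Standard Definitions

**Corollary 5.6.** Theorem 5.1 and Corollary 5.5 apply to:

1. $(\varepsilon,\delta)$-privacy with rational $e^\varepsilon\ge1$ and $\delta\ge0$;
2. Rényi [Mir17], concentrated [BS16] and truncated concentrated [BDRS18] privacy with positive dyadic parameters;
3. $f$-privacy [DRS22], whenever the trade-off function can be evaluated at dyadic points to polynomially many bits in polynomial space. This includes Gaussian privacy with a rational parameter.

*Proof.* (1) The axioms are standard, and membership can be tested exactly.

(2) Let $\Sigma_\alpha(P,Q)=\sum_yP(y)^\alpha Q(y)^{1-\alpha}$. These definitions require $\Sigma_\alpha\le K_\alpha:=2^{\rho\alpha(\alpha-1)}$, in both orders, for one $\alpha>1$ or for an interval of such $\alpha$. They are admissible because $\Sigma_\alpha$ is jointly convex and cannot increase under post-processing.

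Suppose $S_\theta A$ violates the bound at $\alpha$. Its likelihood ratios are at most $1/\theta$, so $\rho\alpha\le\log_2(1/\theta)\le1/\theta$. Convexity gives $K_\alpha<(1-2\theta)\Sigma_\alpha(A)+2\theta$, and hence $\Sigma_\alpha(A)>K_\alpha\big(1+2\theta(1-1/K_\alpha)\big)$.

We use $\log_2(1+t)\ge t$ on $[0,1]$ and $1-2^{-t}\ge\min(t,1)/2$ for $t\ge0$. The Rényi divergence of $A$ then satisfies

$$\frac{\log_2\Sigma_\alpha(A)}{\alpha-1}\ge\rho\alpha+\theta\min\Big(\rho\alpha,\frac1{\alpha-1}\Big)\ge\rho\alpha+\rho\theta^2.$$

For each of the three definitions, [BGG22] distinguishes private programs from programs with a violation of a given additive size, in polynomial space. A dyadic pair is produced by a small program with one input bit, so this is a gap test.

(3) The condition is $P(E)\le1-f(Q(E))$ for every event $E$, in both orders. Here $f$ is convex and nonincreasing, with $f(q)\le1-q$. Both axioms follow from the convexity of $f$.

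If $S_\theta(P,Q)$ violates this inequality at $E$, then $P(E)>Q(E)$, and $(P,Q)$ violates it by more than $\theta(P(E)-Q(E))$. For a dyadic table, this margin is at least inverse exponential. It is therefore detected by enumerating the events and evaluating $f$ to polynomially many bits. ∎

## 6 Definitions That Fail an Axiom

### 6.1 Bounded Range

A pair has *$\varepsilon$-bounded range* [DR19, DDR20] if

$$P(a)Q(b)\le e^\varepsilon P(b)Q(a)\qquad\text{for all outcomes }a,b.$$

Equivalently, $P$ and $Q$ have the same support, and the values of $\ln(P/Q)$ lie in an interval of length $\varepsilon$. The condition can be tested exactly. It is bilinear, so it survives post-processing. It is not convex, because the interval may depend on the pair. The reduction below uses this freedom to encode truth values.

**Theorem 6.1.** For every fixed rational $e^\varepsilon>1$, Gap-Opt for $\varepsilon$-bounded range is NEXP-complete. Hardness holds for loop-free tasks, with the output length $m$ and the accuracy parameter $k$ fixed to suitable constants.

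Let $\Gamma$ be the graph on $\{0,\dots,N-1\}^2\times\{0,1\}^r$ in which points at $\ell_1$-distance 1 are adjacent. A vertex is *even* or *odd* according to its coordinate sum. A *grid formula* has a variable at each even vertex and at most one clause at each odd vertex. Each clause has at most three literals, on distinct neighbors of its vertex. The following form of the Cook–Levin theorem is proved in Appendix A.

**Lemma 6.2.** For some constant $r$, satisfiability of grid formulas is NEXP-hard when $N$ is given in binary and a circuit lists the clause at each vertex.

*Proof of Theorem 6.1.* Membership is shown in Appendix B. For hardness, choose an integer $d$ with $\mu=e^{d\varepsilon}\ge60$. We first treat the parameter $4d\varepsilon$, whose exponential is $\mu^4$.

**The task.** Using the Gray code, encode each grid coordinate $t$ as $(\mathrm{gray}\lceil t/2\rceil,\mathrm{gray}\lfloor t/2\rfloor)$. Consecutive values have adjacent codes. Conversely, adjacent codes agree in one half, so they come from consecutive values. This makes $\Gamma$ an induced subgraph of a Boolean cube of polynomial dimension.

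The *color* of a variable consists of its two grid coordinates modulo 4 and its $r$ other coordinates. Distinct neighbors of a vertex have distinct colors. An output consists of a color, a sign, and one of the letters $a,b$, so $m=r+6$. Each literal $\ell$ thus has two outputs $a_\ell$ and $b_\ell$.

Define a payoff $\psi$ as follows.

- At a variable, $\psi(a_\ell)=1$ and $\psi(b_\ell)=-3\mu^2$ for both of its literals.
- At a clause, $\psi(a_\ell)=-\mu^2$ and $\psi(b_\ell)=2$ for each of its literals.
- At variables and clauses, all other outputs have payoff 0.
- At every other input, all outputs have payoff 1.

The utility is $u=1/2+\psi/(6\mu^2)$. It is computed by a circuit of polynomial size.

**Soundness.** Suppose a private mechanism has value greater than $1/2$. Then its expected payoff is positive at every input.

Each variable $x$ therefore has a literal $\ell$ with $p_x(a_\ell)>3\mu^2p_x(b_\ell)$. Choose one such literal and set it to false. This defines an assignment.

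Likewise, each clause $x'$ has a literal $\ell$ with $2p_{x'}(b_\ell)>\mu^2p_{x'}(a_\ell)$. If this literal had been set to false at its variable $x$, we would have

$$p_x(a_\ell)\,p_{x'}(b_\ell)>\tfrac32\mu^4\,p_x(b_\ell)\,p_{x'}(a_\ell).$$

This is impossible, because $x$ and $x'$ are neighbors. So the assignment satisfies every clause.

**Completeness.** Given a satisfying assignment, let $p_x$ be proportional to weights $W_x$. The weights of $(a_\ell,b_\ell)$ are given in the table, and all other weights are 1.

| | $\ell$ true | $\ell$ false |
|---|---|---|
| at the variable of $\ell$ | $(\mu,\ 1/\mu)$ | $(12\mu,\ 3/\mu)$ |
| at a clause containing $\ell$ | $(5/\mu,\ 5\mu)$ | $(4/\mu,\ \mu)$ |

The weighted payoff at a variable is $-2\mu+3\mu=\mu$. At a clause, a true literal contributes $5\mu$ and a false one contributes $-2\mu$, so the total is at least $\mu$. The weights at any input sum to at most $12\mu2^m$. Hence the value is at least $1/2+1/k$ for $k=\lceil72\mu^22^m\rceil$.

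To check privacy, fix an edge of the cube. If an output has weight 1 at either endpoint, its weight ratio lies in

$$[1/(12\mu),\,12\mu]\subseteq[3/\mu^2,\,\mu^2/5].$$

Because $\Gamma$ is induced and nearby colors are distinct, only one other case can occur. The edge joins a variable to a clause containing one of its literals $\ell$, and the output is $a_\ell$ or $b_\ell$. These two ratios are $\mu^2/5$ and $1/(5\mu^2)$ if $\ell$ is true. They are $3\mu^2$ and $3/\mu^2$ if $\ell$ is false.

In every case, the largest ratio on the edge is at most $\mu^4$ times the smallest. Normalization does not change this quotient, so the mechanism is private.

**Reducing the parameter to $\varepsilon$.** Replace each input bit by a block of $4d$ bits. Keep the old utility on inputs that are constant on every block, and set $u=1$ elsewhere.

Ranges add along paths. So an $\varepsilon$-bounded-range mechanism for the new task restricts to a $4d\varepsilon$-bounded-range mechanism for the old one, and soundness is preserved.

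For completeness, define the log-weights at a new input to be $\mathbb E[\ln W_x]$, where $x$ takes an independent uniformly chosen bit from each block. Flipping one bit changes this vector by $1/(4d)$ times an average of differences across old edges. Since $\max-\min$ is a seminorm, the change has range at most $\varepsilon$.

Thus satisfiable formulas give $\mathrm{OPT}\ge1/2+1/k$, and unsatisfiable ones give $\mathrm{OPT}\le1/2$. ∎

### 6.2 Joint Privacy

In joint differential privacy [KPRU14], the input and output bits are divided among parties. We consider the perfect case $\varepsilon=\delta=0$: changing a party's bit must preserve the joint distribution of all other parties' outputs. This condition is linear, so it is convex and can be tested exactly. It is not closed under post-processing, which may copy one party's output to another.

The condition is exactly no-signaling, and the next statement is a translation of a known theorem.

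**Proposition 6.3.** Gap-Opt for perfect joint privacy is EXP-complete, even for loop-free tasks and $k=2$.

*Proof.* The optimum is the value of a linear program of exponential size, which gives membership.

Kalai, Raz and Rothblum [KRR14] give every language in EXP a one-round proof system with a polynomial-time verifier and polynomially many provers. It has perfect completeness, and soundness error at most $1/2$ against no-signaling strategies.

Make each prover a party, with its question as input and its answer as output. Add one party with no output, whose input is the verifier's coins. If the questions are those generated by the coins, let the utility be the verifier's decision. Otherwise let it be 1.

On yes-instances, the honest provers achieve value 1. Any private mechanism is independent of the coins and is no-signaling. On no-instances, averaging over the coins shows that its value is at most $1/2$. ∎

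**Corollary 6.4.** Fix a rational $e^\varepsilon>1$. Suppose that under $\varepsilon$-bounded range, every task has a private, almost surely terminating BPWhile program of size $\mathrm{poly}(|U|,k)$ and value greater than $\mathrm{OPT}-1/k$. Then PSPACE = NEXP. The same assumption for perfect joint privacy implies PSPACE = EXP.

*Proof.* Enumerate all programs within the size bound. By (F2) and (F3), we can check in polynomial space whether a program terminates almost surely, is private, and has value greater than $v-1/k$. This puts Gap-Opt in PSPACE. ∎

## 7 Conclusions and Future work

For every definition verified in [BGG22], and for every other admissible definition with a gap test, restricting mechanisms to polynomial memory costs only an inverse-polynomial amount of utility. This depends on the two axioms: dropping either one admits definitions that are just as easy to verify but have no short, nearly optimal programs unless complexity classes collapse.

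Two questions remain. Proposition 6.3 treats only perfect joint privacy, and we do not know the complexity for a fixed $\varepsilon>0$. Also, Step 5 of our algorithm uses the product structure of the input space. It would be interesting to know which other neighboring relations allow synthesis with no loss in privacy.

## A Reduction to Grid Formulas

*Proof of Lemma 6.2.* Fix a one-tape nondeterministic machine for a NEXP-complete language. Its Cook–Levin tableau is a 3CNF formula on an exponentially large grid of cells. Each cell has a bounded number of variables and clauses. A clause mentions only variables of cells at bounded distance, and the clauses of a cell can be listed in polynomial time.

Place cell $(s,t)$ at grid position $(2s,2t)$. Using a constant number of binary coordinates, give its variables distinct even vertices and its clauses distinct odd vertices.

Add further binary coordinates, called *lanes*, which are 0 at all these vertices. There is one lane for each combination of:

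- the position of a literal in a clause;
- the index of that clause within its cell;
- the coordinates of the cell modulo a sufficiently large constant.

For each occurrence of a literal, draw a path from its variable to its clause. The path switches on the corresponding lane, follows a shortest route in the non-lane coordinates, and switches the lane off. All paths have bounded length, and two paths in the same lane belong to distant cells. Hence their interiors are disjoint from one another and from the original vertices.

Such a path alternates between even and odd vertices, so it has the form $v_0,x_1,v_1,\dots,x_j,v_j,x$. Let $\ell_i$ be the literal on $v_i$ with the sign of the original occurrence. Put the clause $\ell_i\rightarrow\ell_{i-1}$ at $x_i$, and replace $\ell_0$ by $\ell_j$ in the clause at $x$.

The result is an equisatisfiable grid formula. The clause at any vertex is determined by boundedly many nearby cells, so it can be computed in polynomial time. ∎

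## B Membership in NEXP for Bounded Range

Guess a table of rational weights with polynomially many bits per entry, and normalize its rows. Check exactly that it has $\varepsilon$-bounded range and value greater than $v-1/k$. No such table exists on a no-instance.

On a yes-instance, start with a private mechanism of value at least $v-1/(4k)$. Replace its output by a uniform one with probability $1/(4k)$. This is post-processing, and it costs at most $1/(4k)$. Now every probability satisfies $|\ln p_x(y)|\le L:=m+4k$.

Put $\eta=1/(16kL)$. The weights $p_x(y)^{1-\eta}$ have range at most $(1-\eta)\varepsilon$ on every edge. Round each weight to a rational, changing its logarithm by at most $\eta\min(\varepsilon,1)/4$. This needs polynomially many bits and keeps the range at most $\varepsilon$.

Each weight is within a factor $e^{2\eta L}$ of $p_x(y)$. After normalization, each probability is therefore at least $e^{-4\eta L}p_x(y)\ge(1-\frac1{4k})p_x(y)$. The value is at least $v-3/(4k)$, as required. ∎
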